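\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
\newcommand{\pd}{\mathsf{d}}
\newcommand{\pu}{\mathsf{u}}
\newcommand{\pt}{\mathsf{t}}

\title{On the Completeness Threshold of Bounded Exchange Analysis for Message Passing Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A system of processes with FIFO mailboxes is $k$-synchronizable when each of its executions is causally equivalent to a sequence of exchanges of at most $k$ messages. The least such $k$, called the \emph{degree}, is the point at which the bounded analysis of Bouajjani, Enea, Ji and Qadeer is certified to be complete. We determine how large it can be, for processes that do not send to themselves. For a fixed number $n\geq 4$ of processes with $m$ states each, the largest finite degree is $\Theta(m^{n+1})$. The lower bound is exponential in $n$ already for four-state processes. When the processes are vector addition systems, finite degrees can be Ackermannian. Deciding finiteness is then Ackermann-complete, already for two processes, although $k$-synchronizability is in EXPSPACE for fixed $n$ and $k$. With two finite-state processes and a third that has one counter with zero tests, finiteness is undecidable, although each fixed $k$ can be checked in polynomial time.
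\end{abstract}

\section{Introduction}

Programs made of processes that communicate through unbounded FIFO buffers are Turing powerful, even when every process is finite-state~\cite{BZ83}. A common response is to explore only the behaviors that fit within some bound, and to raise the bound gradually. Such an analysis finds errors. It proves correctness only if the bound eventually covers every behavior, and if this event can be recognized.

Bouajjani, Enea, Ji and Qadeer~\cite{BEJQ18} proposed a bound for which the event can be recognized. An \emph{exchange} is a group of sends followed by receives of messages from that group. Their analysis explores sequences of exchanges with at most $k$ messages each. A program is \emph{$k$-synchronizable} when this covers all its executions up to causal equivalence. For a given $k$, this property reduces to a reachability question about the bounded behaviors~\cite{BEJQ18,GLL20}. One can therefore try $k=1,2,\ldots$ until an error is found or the test succeeds.

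On a correct program, this loop stops at the least $k$ for which the program is $k$-synchronizable, called its \emph{degree}. The value of the method thus depends on two questions: how large can a finite degree be, and can one tell whether the degree is finite? In~\cite{BEJQ18} both are treated for \emph{flow-bounded} programs, whose processes perform boundedly many receives in a row and boundedly many sends in a row before a receive. The cutoff given there is linear in the flow bound and in the number of processes. For general programs, finiteness was conjectured to be undecidable. Di Giusto, Laversa and Lozes~\cite{GLL21} later showed that it is decidable for finite-state processes. Their automata run on pairs of global states, so the cutoff they yield is at least $m^{2n}$ for $n$ processes with $m$ states. To our knowledge, no superpolynomial lower bound was known, and finiteness of the degree had not been studied for infinite-state processes.

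In this paper, we show how far the results on flow-bounded programs can be extended. Throughout, each process has one mailbox and does not send to itself.

We first consider finite-state processes. Let $D(n,m)$ be the largest finite degree of a system of $n$ processes with at most $m$ states each. We prove that for all $n,m\geq 4$,
\[
\left\lfloor \tfrac{m-1}{3}\right\rfloor^2 (m-1)^{n-1}\;\leq\; D(n,m)\;\leq\; 2n(n+1)\,m^{n+1}.
\]
Hence no polynomial cutoff exists, and the optimal exponent of $m$ is $n+1$. The lower bound also applies to finding errors: with two more states per process, we obtain a system of finite degree in which an invariant is violated only by exchanges that large.

We then give the processes counters that cannot be tested for zero, that is, we take vector addition systems with states (VASS). Finiteness of the degree remains decidable, with no assumption on flows, but it becomes Ackermann-complete. The reason is that a single exchange can compare two counts exactly, which the processes cannot do on their own.

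Finally, we show that the undecidability expected in~\cite{BEJQ18} appears as soon as one process out of three has one counter with zero tests. Each individual $k$ is still easy to check, but the loop has no computable cutoff. The number three is optimal: the problem is decidable for a pushdown process communicating with a single finite-state process.

\section{Motivating example}\label{sec:example}

Inside the code of a process, we write $q!v$ for sending payload $v$ to $q$, and $?v$ for receiving $v$. A regular expression denotes the process that can perform the prefixes of its words. Consider the following system, where $c,h\geq 1$:
\[
\begin{array}{ll@{\qquad}ll}
r_1: & \big((?\pu)^c\; ?\pd\big)^* &
s_1: & \big((r_2!\pd)^c\; r_1!\pu\big)^*\\[1mm]
r_2: & (r_1!\pd)^h\,\big(((?\pa)^*\,?\pb)^h\; ?\pd\big)^* &
s_2: & \big((r_2!\pa)^c\; r_2!\pb\big)^*
\end{array}
\]
The processes act like a train of gears. Before each of the $h$ messages of $r_2$, process $r_1$ must read $c$ messages of $s_1$. Before each of those, $s_1$ sends $c$ messages to $r_2$. Before each of those, $r_2$ must read $h(c+1)$ messages of $s_2$.

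Suppose all of these messages are received. Mailboxes are FIFO, so $h^2c^2(c+1)$ messages of $s_2$ are sent before the last send of $r_2$. They are received after that send, because $r_2$ sends first. This creates a cyclic dependency that forces them all into one exchange. The four processes contribute five factors, since $r_2$ counts once while sending and once while receiving.

Large exchanges alone are easy to produce. The difficulty is to keep the degree \emph{finite}. Here $s_1$ and $s_2$ can send forever, and a receiver may stop checking at any time. Still, every cyclic dependency passes through one of the $h$ sends of $r_2$, and only boundedly many messages can lead to those sends.

One might try to let every process count twice, and so reach the order $m^{2n}$. Section~\ref{sec:finite} shows that any such attempt makes the degree infinite.

\section{Message passing systems}

We fix a set of $n$ processes and a finite set of payloads. The actions of process $p$ are the sends $\mathrm{send}(p,q,v)$ with $q\neq p$ and the receives $\mathrm{rec}(p,v)$. A \emph{system} $\Sys$ gives each process $p$ a labeled transition system over its actions, with state set $L_p$ and an initial state. It is \emph{finite-state} when all the $L_p$ are finite.

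In a finite sequence of actions, the $i$-th send to $q$ \emph{matches} the $i$-th receive of $q$. The sequence is \emph{FIFO} if every receive is matched by an earlier send with the same payload. The \emph{line} of $p$ is the subsequence of the actions of $p$. An \emph{execution} is a FIFO sequence in which every line labels a run of its process from the initial state. A \emph{message} is a send together with its matching receive, if there is one. Otherwise the message is \emph{unmatched}. All matched messages to a process are sent before all unmatched ones.

\smallskip\noindent{\bf Traces.}
The \emph{trace} of a FIFO sequence consists of its lines and its matching. The \emph{conflict graph} of a trace has the messages as nodes. For $X,Y\in\{S,R\}$, it has an $XY$ edge from $\mu$ to $\nu$ when the $X$-action of $\mu$ precedes the $Y$-action of $\nu$ on some line. Here $S$ stands for send and $R$ for receive. By \emph{component} we mean a strongly connected component of this graph. We often use the following consequence of the FIFO condition.
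\begin{quote}
(F)\quad Every $SS$, $RR$ or $RS$ edge leads to a message that is sent later. In particular, every cycle contains an $SR$ edge.
\end{quote}

\noindent{\bf Infinite-state processes.}
A \emph{VASS process} is a finite automaton with counters that range over $\mathbb{N}$ and start at $0$. Each transition is labeled by an action or is silent. It adds a vector with entries in $\{-1,0,1\}$ to the counters, and it is enabled if they stay nonnegative. A \emph{one-counter process} has a single counter, which it may also test for zero. It is a special case of a \emph{pushdown process}, which has a stack. Silent steps do not appear on lines.

\section{Synchronizability}

A trace is \emph{$k$-synchronous}, for $k\geq1$, if its messages can be partitioned into a sequence of \emph{blocks} of size at most $k$ with the following property: every line visits the blocks in order, and within each block it performs its sends before its receives. A system is \emph{$k$-synchronizable} if the traces of all its executions are $k$-synchronous. This is the notion of~\cite{BEJQ18}, in the form given in~\cite{GLL20,GLL21}.

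\begin{definition}[\cite{GLL21}]
The \emph{degree} $\deg(\Sys)$ is the least $k$ such that $\Sys$ is $k$-synchronizable, and $\infty$ if there is none. The system is \emph{synchronizable} if its degree is finite.
\end{definition}

A trace or an execution is \emph{good} if no $RS$ edge lies on a cycle of its conflict graph. A system is good if all its executions are. By~\cite[Theorem~1]{GLL20}, which corrects~\cite[Theorem~1]{BEJQ18}, the trace of an execution is $k$-synchronous iff it is good and all its components have at most $k$ nodes. Indeed, a cycle cannot leave a block, and the components of a good trace, in topological order, can serve as blocks. Thus a system is synchronizable iff it is good and the sizes of its components are bounded.

\section{Bounding the Degree of Finite-State Systems}\label{sec:finite}

We give a cutoff for all finite-state systems and a family of systems that matches it. The proofs are in Appendix~\ref{app:finite}.

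\subsection{Cutting the Cycles of a Component}

Let $M=\sum_p|L_p|$, and let $G=\prod_p|L_p|$ be the number of global states. A message sent by $p$ is called \emph{late} if it is among the last $|L_p|$ messages that $p$ sends in its component. A component has at most $M$ late messages. However large the component is, they meet all of its cycles.

\begin{lemma}\label{lem:late}
In an execution of a synchronizable finite-state system, every cycle of the conflict graph contains a late message.
\end{lemma}

Otherwise, the process that closes the cycle could go on to repeat a loop of sends, and all the new messages would join the component.

In an arbitrary exchange, a process is active at two places of its run, one among its sends and one among its receives. This is why pairs of global states appear in~\cite{GLL21}. By Lemma~\ref{lem:late}, the messages sent between two late ones can be ordered so that each process is active at one place at a time. Pumping then needs only one global state.

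\begin{theorem}\label{th:upper}
A finite-state system $\Sys$ with $n$ processes is synchronizable iff $\deg(\Sys)\leq (n+1)(M+n+1)\,G$.
\end{theorem}

\subsection{Systems of Large Degree}\label{ssec:lower}

We extend the example of Section~\ref{sec:example}. Given $n,m\geq4$, let $c=m-1$, $h=\lfloor c/3\rfloor$ and $j=\lfloor n/2\rfloor$. The system $\Sys_{n,m}$ has the following processes, where $s'$ is present only if $n$ is odd:
\[
\begin{array}{ll@{\qquad}ll}
r_i: & \big((?\pu)^c\; ?\pd\big)^* &
s_i: & \big((r_{i+1}!\pd)^c\; r_i!\pu\big)^*\qquad(1\leq i<j)\\[1mm]
r_j: & (r_1!\pd)^h\,\big(W^h\; ?\pd\big)^* &
s_j: & \big((r_j!\pa)^c\; r_j!\pb\big)^*\\[1mm]
 & & s': & \big((r_j!\pa')^c\; r_j!\pb'\big)^*
\end{array}
\]
Here $W=(?\pa)^*\,?\pb$ if $n$ is even, and $W=\big((?\pa)^*\,?\pb\;?\pa'\big)^*(?\pa)^*\,?\pb\;?\pb'$ if $n$ is odd. Each copy of $W$ takes at most two states, so $r_j$ needs at most $3h+1\leq m$ states. Every other process is a cycle of $m$ states.

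\begin{theorem}\label{th:lower}
For all $n,m\geq 4$, we have $h^2c^{n-1}\leq\deg(\Sys_{n,m})<\infty$. Consequently,
\[
\left\lfloor \tfrac{m-1}{3}\right\rfloor^2 (m-1)^{n-1}\;\leq\; D(n,m)\;\leq\; 2n(n+1)\,m^{n+1}.
\]
\end{theorem}

For $m\geq n$, the two bounds differ by a factor $O(n^2)$. For $m=4$, we get a finite degree of at least $3^{n-1}$. We do not determine the order of $D(n,m)$ for $n\leq 3$.

Covering all traces is more than invariant checking requires, so one might hope that a much smaller $k$ always reaches all global states. This is not so.

\begin{proposition}\label{prop:bug}
For all $n,m\geq 4$, there is a synchronizable system of $n$ processes with at most $m+2$ states each that has a reachable global state with the following property. No execution reaching it has a $k$-synchronous trace with $k<h^2c^{n-1}$.
\end{proposition}

\section{Decidability results}\label{sec:infinite}

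We turn to infinite-state processes. The proofs are in Appendix~\ref{app:infinite}. Our starting point is that each step of the loop of~\cite{BEJQ18} remains effective. This follows the reduction of~\cite{BEJQ18,GLL20}, and we include a proof for completeness.

\begin{proposition}\label{prop:fixed}
Given $\Sys$ and $k$, $k$-synchronizability is decidable (i) if all processes are VASS processes, and (ii) if one is a pushdown process and the others are finite-state. For fixed $n$ and $k$, it is in EXPSPACE in case (i) and in polynomial time in case (ii).
\end{proposition}

Let $\Ack$ be the Ackermann function. \emph{Ackermann-complete} means complete, under primitive recursive reductions, for the problems solvable in time $\Ack(f(N))$ on inputs of size $N$, for some primitive recursive $f$~\cite{Sch16}.

A VASS process cannot check that it has emptied its counters, but it can check that it has read its mailbox up to an end marker. Suppose it sends a message for each increment, and a partner must send at least as many messages in the opposite direction. If the process pays for each incoming message with an earlier decrement, then it reaches the marker only when decrements and increments balance. The two streams cross, so the whole check fits into one exchange.

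\begin{theorem}\label{th:vass}
For systems of VASS processes:
\begin{enumerate}
\item Synchronizability is Ackermann-complete. Hardness holds already for good systems with two processes.
\item Being good is Ackermann-complete, already for two processes.
\item A finite degree is at most $\Ack(f(|\Sys|))$, for some primitive recursive $f$. For every $j$, there is a two-process system of size polynomial in $j$ whose degree is finite and at least $\Ack(j)$.
\end{enumerate}
\end{theorem}

With a zero test, a process can pour its entire counter into one mailbox and refill it from its own. In the same exchange, a finite-state sender can supply the new value together with a guess of the old one, and a finite-state receiver can verify the guess. Each exchange then simulates a step of a Minsky machine. Wrong guesses cannot be prevented, and the sender never learns of them. We arrange that they cannot produce arbitrarily large components.

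\begin{theorem}\label{th:counter}
For systems with a one-counter process and two finite-state processes, synchronizability is $\Sigma^0_1$-complete, and no computable function of the size bounds the finite degrees. This holds even for good systems in which the one-counter process and one of the other two are fixed.
\end{theorem}

Both finite-state processes are needed.

\begin{theorem}\label{th:two}
For systems consisting of one pushdown process and one finite-state process, synchronizability is decidable.
\end{theorem}

\section{Related Work}

Conflict graphs for exchanges, and the search for a minimal violation by delaying one receive, come from~\cite{BEJQ18}. Several of the arguments there were repaired in~\cite{GLL20}. The work closest to ours is~\cite{GLL21}, which computes the degree of a finite-state system as the length of a longest word in a regular language. In Appendix~\ref{app:infinite} we borrow from it the encoding of exchanges as words and the guess of the state between the sends and the receives. Theorem~\ref{th:upper} replaces its quadratic dependence on $G$ by a linear one, up to a factor polynomial in the size of the system.

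Delpy, Muscholl and Sutre~\cite{DMS24} obtain PSPACE-completeness for finite-state systems with exchanges of unrestricted size. They use a stronger notion, in which the sequence of exchanges must itself be a mailbox execution, and we make no claims about that variant. One of their motivations is that the known cutoff is exponential in the number of processes. Theorem~\ref{th:lower} shows that this cannot be avoided. Bollig et al.~\cite{BGF21} treat several notions of synchronizability through monadic second-order logic, and we use that logic in the same spirit. Our good systems are their weakly synchronizable systems. All these works concern finite-state processes.

The existence of a bound is undecidable for existentially bounded peer-to-peer channels~\cite{GKM07}. A different property called synchronizability, which compares sequences of sends, is undecidable as well~\cite{FL17}. For recursive processes with queues, the decidability of reachability has been studied in~\cite{HLMS12,LMP08}. Comparing two streams at a common receiver is a standard device in such undecidability proofs, and the encoding of two counters in one number is due to Minsky~\cite{Min67}. Theorem~\ref{th:counter} additionally has to control the conflict graphs of all executions, including failed simulations.

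Theorem~\ref{th:vass} relies on the complexity of VASS reachability~\cite{CO21,Ler21,LS19}, on the weak computers of Mayr and Meyer~\cite{MM81}, and on the analysis of nested zero tests by Guttenberg, Czerwi\'nski and Lasota~\cite{GCL25}. Our contribution there is the pair of reductions that links unbounded exchanges to these problems.

\appendix

\section{Proofs of Section~\ref{sec:finite}}\label{app:finite}

\subsection{Cutting the Cycles of a Component}

We first isolate a component at the end of the lines.

\begin{lemma}\label{lem:normal}
Let $C$ be a component of a good execution $e$. Then $C$, with the same edges and the same order of sends, is a component of an execution $e_1e_2$ such that
\begin{enumerate}
\item[(i)] every line consists of actions outside $C$, then sends of $C$, then receives of $C$;
\item[(ii)] $e_2$ consists exactly of the receives of $C$.
\end{enumerate}
\end{lemma}
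\begin{proof}
Keep only the messages of $e$ that have a path to $C$. If an action is kept, so are all earlier actions on its line. If a matched message to $q$ is kept, so are all messages sent to $q$ before it, because they have $RR$ edges to it. Hence the result is an execution, and the matching of the remaining messages is unchanged.

No edge leads from $C$ to a remaining message outside $C$, and no $RS$ edge joins two messages of $C$. This gives (i). The receives of $C$ now end their lines, so they can be moved to the end of the execution in their present order. This gives (ii). \qed
\end{proof}

\noindent\emph{Proof of Lemma~\ref{lem:late}.}
Take a cycle in a component $C$, and apply Lemma~\ref{lem:normal}. Let $\mu$ be the message of the cycle that is sent last, $p$ its sender, and $\nu$ its successor on the cycle. By (F), the edge from $\mu$ to $\nu$ is an $SR$ edge, so $p$ receives $\nu$.

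Suppose $\mu$ is not late. Then its send is followed on the line of $p$ by at least $|L_p|$ consecutive sends of $C$. Some nonempty factor $x$ of these sends labels a loop in the run of $p$.

Delete the receives of all messages of $C$ that are sent after $\mu$. Each process receives in the order of sending, so by (i) this removes a suffix of receives from each line. The result is an execution. The cycle is intact, and the sends of $x$ are now unmatched.

Insert $t$ copies of $x$ just after the last action of $x$. The line of $p$ still labels a run. Every destination of $x$ has an unmatched message before the insertion point, so the matching is unaffected. We have again an execution. Each inserted message has an $SS$ edge from $\mu$ and an $SR$ edge to $\nu$. The component of $\mu$ thus has more than $t$ nodes. As $t$ is arbitrary, this contradicts synchronizability. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{th:upper}.}
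Let $\Sys$ be synchronizable, and let $C$ be a component with at least two nodes. Take $e_1e_2$ as in Lemma~\ref{lem:normal}, and fix a run for each line.

\smallskip\noindent\emph{Segments.}
Mark the sends of the late messages of $C$. For each process $q$, also mark the first unmatched send to $q$, if there is one. There are at most $M+n$ marks. They split the rest of $e_1$ into at most $M+n+1$ factors, which we call segments. Within a segment, the sends to any given process are all matched or all unmatched.

Fix a segment $\sigma$. By Lemma~\ref{lem:late}, the messages of $C$ sent in $\sigma$ induce an acyclic graph. Let $\mu_1,\ldots,\mu_N$ be a topological order of it. Replace $\sigma$ by its actions outside $C$, in their original order, followed by the sends of $\mu_1,\ldots,\mu_N$.

We check that this yields an execution with the same trace. The lines are unchanged, by (i) and because the order respects $SS$ edges. Suppose the sends to $q$ in $\sigma$ are matched. Their original order is the order of their receives: first the messages outside $C$, then those of $C$ along the $RR$ edges. This order is preserved. If the sends to $q$ are unmatched, their order does not affect the matching. Finally, the receives in $\sigma$ lie outside $C$ and still follow their sends. From now on we work with this execution.

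\smallskip\noindent\emph{Intervals.}
For each process $p$ that sends some $\mu_i$, cut the sequence $\mu_1,\ldots,\mu_N$ just after the last message sent by $p$. After the cut, $p$ sends nothing. Before the cut, $p$ receives nothing, because its last send has an $SR$ edge to every message of $C$ that it receives. We obtain at most $n+1$ intervals.

Let $\mu_{a+1},\ldots,\mu_b$ be one of them. The actions of a process $p$ in these messages are all sends or all receives. They are consecutive on the line of $p$, and they occur in the order of the indices. For receives, this holds because the sends of the interval are contiguous, receives follow the order of sending, and (i) holds. For $a\leq i\leq b$, let $g_i(p)$ be the state in this part of the run of $p$ after its actions in $\mu_{a+1},\ldots,\mu_i$. If $p$ has no action in the interval, let $g_i(p)$ be its initial state for all $i$.

\smallskip\noindent\emph{Pumping.}
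Suppose $b-a\geq G$. Then $g_i=g_{i'}$ for some $i<i'$. Let $Y=\{\mu_{i+1},\ldots,\mu_{i'}\}$. On every line, the actions of $Y$ label a loop, possibly empty. Repeat the contiguous sends of $Y$ $t$ times. In $e_2$, repeat $t$ times the receives of $Y$ on each line. All lines still label runs.

The new sequence is FIFO. If the messages of $Y$ to $q$ are matched, then the payload sequences sent to $q$ and received by $q$ undergo the same repetition at the same positions. All receives from those positions on lie in $e_2$, after every send. If the messages of $Y$ to $q$ are unmatched, then their copies follow all matched sends to $q$.

Each copy of $Y$, together with $C\setminus Y$, induces a graph isomorphic to $C$. The set $C\setminus Y$ is nonempty, since $C$ contains a cycle and hence a late message. So all $t$ copies lie in one component. This contradicts synchronizability.

Every interval therefore has at most $G-1$ messages, and
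\[
|C|\leq (M+n)+(M+n+1)(n+1)(G-1)<(n+1)(M+n+1)\,G .
\]
The converse implication is trivial. \qed

\subsection{Systems of Large Degree}

\noindent\emph{Proof of Theorem~\ref{th:lower}.}
Give a message to $r_i$ the \emph{level} $2i-1$ if its payload is $\pd$, and the level $2i$ otherwise. An $SS$ or $RR$ edge changes the level by at most one. Among such edges, only $RR$ edges at $r_i$ join levels $2i-1$ and $2i$, and only $SS$ edges at $s_i$ join levels $2i$ and $2i+1$.

\smallskip\noindent\emph{The degree is finite.}
No process sends after receiving, so there are no $RS$ edges and the system is good. Only $r_j$ both sends and receives, so every $SR$ edge starts at level $1$.

Fix an execution. Let $X$ be the set of messages that reach level $1$ by a possibly empty path of $SS$ and $RR$ edges. By (F), every message on a cycle belongs to $X$. Let $N_\lambda$ be the number of messages of level $\lambda$ in $X$. Clearly $N_1\leq h$. We show that $N_\lambda\leq KN_{\lambda-1}$ for $\lambda\geq2$, where $K=hm(m+1)$. This bounds $|X|$ independently of the execution.

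Assume $N_\lambda>0$. Among the messages of $X$ of level at least $\lambda$, let $\mu$ be the one sent last. It has an $SS$ or $RR$ edge to some $\nu\in X$. By (F), $\nu$ is sent later, so its level is below $\lambda$. Hence $\mu$ has level $\lambda$ and $\nu$ has level $\lambda-1$. Let $\pi$ be the process that joins these two levels.

Every message of level $\lambda$ in $X$ is sent no later than $\mu$. It therefore has an action on the line of $\pi$ before that of $\nu$; when $\pi$ is the receiver, this uses the FIFO condition. The messages of level $\lambda-1$ that occur on this line up to $\nu$ all belong to $X$, so there are at most $N_{\lambda-1}$ of them.

It remains to see that $\pi$ performs at most $K$ actions of level $\lambda$ in a row. For $\pi\neq r_j$ the bound is $c$. For $r_j$, the messages of each sender arrive in order. So each factor $(?\pa)^*\,?\pb$ has length $m$, and each copy of $W$ has length $m$ if $n$ is even and $m(m+1)$ if $n$ is odd. The claim follows.

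\smallskip\noindent\emph{The degree is large.}
Write $\pd_i$ and $\pu_i$ for the sends of $\pd$ and $\pu$ to $r_i$, and denote the other sends by their payloads. Let $w=\pa^c\pb$ if $n$ is even, and $w=(\pa^c\pb\,\pa')^c\,\pa^c\pb\,\pb'$ if $n$ is odd. Define
\[
T_j=w^h\,\pd_j,\qquad T_i=\big(T_{i+1}^{\,c}\,\pu_i\big)^c\,\pd_i\quad(1\leq i<j).
\]
In $T_1^h$, every process sends according to its code, and $r_j$ performs exactly its $h$ sends. Every mailbox gets a word that its owner can read entirely. So $T_1^h$, followed by all the matching receives, is an execution. It contains $hc^{2(j-1)}$ copies of $T_j$, and hence $h^2c^{2(j-1)}|w|\geq h^2c^{n-1}$ messages of level $2j$.

The word $T_1^h$ ends with $\pd_j\,\pu_{j-1}\,\pd_{j-1}\cdots\pu_1\,\pd_1$. These messages form a path of alternating $SS$ and $RR$ edges. Every message of level $2j$ has an $RR$ edge to the start of this path and an $SR$ edge from its end. So all of them lie in one component.

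The upper bound on $D(n,m)$ follows from Theorem~\ref{th:upper}, since $G\leq m^n$ and $M+n+1\leq 2nm$. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:bug}.}
Add payloads $\bar\pd$ and $\bar\pu$, and modify $\Sys_{n,m}$ as follows.
\begin{itemize}
\item The $h$-th send of $r_j$ carries $\bar\pd$. Whenever $r_j$ can perform $?\pd$, it may instead perform $?\bar\pd$ and stop.
\item For $i<j$, process $r_i$ may replace the last two actions of an iteration by $?\bar\pu\;?\bar\pd$ and stop.
\item For $i<j$, process $s_i$ may replace the last two actions of an iteration by $r_{i+1}!\bar\pd\;\,r_i!\bar\pu$ and stop.
\end{itemize}
Stopping means entering a new state without transitions. Each process gains at most two states. Erasing the bars maps executions to executions of $\Sys_{n,m}$ with the same conflict graph, so the degree is finite. Barring the final path in the execution above gives an execution in which every $r_i$ stops. We take the global state that it reaches.

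Consider any execution in which every $r_i$ stops. Then $r_1$ has received all $h$ messages of level $1$. So it has received $hc$ messages of level $2$, the last of which is barred. Hence $s_1$ has sent exactly $hc^2$ messages of level $3$, and only the last is barred. Since $r_2$ stops, it has received all of them.

Continuing in this way, $r_j$ receives $hc^{2(j-1)}$ messages of level $2j-1$. Before the last one, it receives at least $h^2c^{n-1}$ messages of level $2j$. The barred messages form the same path as before, so these messages lie in one component. \qed

\section{Proofs of Section~\ref{sec:infinite}}\label{app:infinite}

\subsection{Encoding Traces as Words}

A \emph{letter} specifies a sender, a different destination, a payload and a status. The status is \emph{matched}, \emph{unmatched} or \emph{deferred}. A letter may in addition be \emph{colored}. A \emph{code} is a sequence of blocks of letters, each followed by a separator, with at most one deferred letter in total.

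A code describes lines and a matching, with one message per letter. For each block in turn, process $p$ performs the sends of the letters with sender $p$, and then the receives of the matched letters with destination $p$. Both are done in the order of the block. The receive of the deferred letter comes at the very end of the line of its destination.

A code is \emph{valid} if it describes the trace of a FIFO sequence. It is \emph{feasible} if each of its lines labels a run of its process from the initial state. A valid feasible code describes the trace of an execution. We use three sets of valid codes:
\begin{itemize}
\item $K_{\mathrm{bad}}$ contains those whose trace is not good;
\item $K_k$ contains those whose blocks have at most $k$ letters and whose trace is not $k$-synchronous;
\item $K_{\mathrm{comp}}$ contains those whose colored letters all lie in one component.
\end{itemize}

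\begin{lemma}\label{lem:code}
These sets are regular. They have automata that ignore payloads and that can be computed in time primitive recursive in $n$ (and $k$). Moreover:
\begin{enumerate}
\item[(a)] $\Sys$ is good iff $K_{\mathrm{bad}}$ contains no feasible code;
\item[(b)] $\Sys$ is $k$-synchronizable iff $K_k$ contains no feasible code;
\item[(c)] if $\Sys$ is good, then $\deg(\Sys)$ is the supremum of $1$ and of the numbers of colored letters in feasible codes of $K_{\mathrm{comp}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the following constraints on the actions described by a code. Each line is ordered. Each send precedes its receive. The send of $\mu$ precedes the send of $\nu$ whenever they have the same destination, $\mu$ is received, and $\nu$ is received later or not at all. The FIFO sequences with the described trace are exactly the linear orders that satisfy these constraints. So a code is valid iff the constraints are acyclic.

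Represent an action by a position of the code and a tag $S$ or $R$. The constraints and the edges of the conflict graph are then first-order definable, without reference to payloads. Transitive closure is definable in monadic second-order logic, and hence so are the three sets. B\"uchi's construction~\cite{Buc60}, which is primitive recursive, gives the automata.

The trace of a good execution has a code without a deferred letter: take the components in topological order as blocks, and list each block in the order of sending. Any one block may be colored. This gives (c).

For (b), a feasible code in $K_k$ clearly gives a violation. Conversely, take a shortest execution whose trace is not $k$-synchronous. Its last action is a receive, because a final send only adds a node without outgoing edges. Remove this receive and encode the remaining execution as above. The blocks have at most $k$ letters. Change the status of the message concerned from unmatched to deferred. The result is a feasible code in $K_k$. The proof of (a) is the same, with no bound on the blocks. \qed
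\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:fixed}.}
We build a machine that guesses a code with blocks of at most $k$ letters. Its finite control stores the current block, the deferred letter, the control states of the processes and the state of the automaton for $K_k$. For each block, it runs every process on its part of the line. At the end it performs the deferred receive, if there is one, and accepts if the automaton does.

This machine uses only the storage of the processes. It is a VASS in case (i) and a pushdown automaton in case (ii), of polynomial size for fixed $n$ and $k$. By Lemma~\ref{lem:code}(b), it suffices to check whether an accepting control state is reachable. This is in EXPSPACE for VASS~\cite{Rac78} and in polynomial time for pushdown automata. \qed

\subsection{VASS Processes}

We use the following known facts. All counters start at $0$.
\begin{enumerate}
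\item[(V1)] Let $V$ be a VASS in which every transition changes exactly one counter by $\pm1$. Deciding whether $V$ can reach a given state with all counters zero is Ackermann-hard~\cite{CO21,Ler21}. If it can, then it can within $\Ack(f_0(|V|))$ steps, for a fixed primitive recursive $f_0$~\cite[Section~5]{LS19}.
\item[(V2)] For every $j$, one can construct a VASS $U_j$ of size polynomial in $j$, with an output state and an output counter, such that the following holds. The values of this counter that are reachable in this state form a finite set, whose maximum is at least $\Ack(j)$~\cite{MM81}.
\item[(V3)] Consider a VASS that may also test one fixed set of counters for being all zero. This is a case of nested zero tests. Let $X\subseteq\mathbb{N}$ be the set of values of a given counter that are reachable in a given state. In time $\Ack(f_1(N))$, where $N$ is the input size and $f_1$ is primitive recursive, one can decide whether $X$ is empty, decide whether it is finite, and compute an upper bound on it if so.
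\end{enumerate}
In (V3), emptiness is~\cite[Corollary~VI.5]{GCL25}. The rest follows from~\cite[Theorem~VI.4]{GCL25}. Within this time, that theorem covers $X$ by finitely many linear sets $b+\mathbb{N}(F)$, for each of which $X$ contains $b+t\sum F$ for all large $t$. So $X$ is finite iff all these linear sets are singletons.

\medskip\noindent\emph{Proof of Theorem~\ref{th:vass}, lower bounds.}
Let $V$ be an instance of (V1). Let $j=f_0(|V|)$, and let $B$ be the maximal output of $U_j$. We define two processes $p$ and $q$. Each first runs its own copy of $U_j$ silently up to the output state, and then uses the output counter as its \emph{budget}.
\begin{itemize}
\item Process $p$ simulates $V$, and pays one unit of budget per step. Each increment of $V$ is labeled $q!\pa$. Each decrement of $V$ is silent and increments an extra counter $x$. In the target state of $V$, process $p$ may end the simulation with $q!\#$. It then performs $(?\pa)^*\,?\#$, and decrements $x$ at each $?\pa$.
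\item Process $q$ performs $(p!\pa)^*\,p!\#$. At each $p!\pa$, it pays one unit of budget and increments a counter $y$. It then performs $(?\pa)^*\,?\#$, and decrements $y$ at each $?\pa$.
\end{itemize}
A process \emph{passes} when it receives $\#$. After passing, it sends any number of messages $\pt$ to the other process, and then receives any number of them.

We claim that both can pass in one execution iff $V$ is a positive instance. Suppose both pass. Let $I$ and $J$ be the numbers of simulated increments and decrements, and let $T$ be the number of messages $\pa$ sent by $q$. Since $q$ passes, it has received all $I$ messages $\pa$ of $p$, so $I\leq T$. Since $p$ passes, $T\leq J$. The counters of $V$ are nonnegative and sum to $I-J\leq0$, so they are all zero. Conversely, a positive instance has a witness of length at most $B$. Process $p$ simulates it, $q$ chooses $T=I=J$, and both pass.

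Assign round $1$ to the messages $\pa$ and $\#$, and round $2$ to the messages $\pt$. No edge decreases the round, and every $RS$ edge increases it. So the system is good, and each component lies within one round. Round $1$ has at most $2B+2$ messages. A cycle in round $2$ needs a received message $\pt$, and therefore both processes must pass. If both pass, each can send $N$ messages $\pt$ and then receive $N$, which gives a component of size $2N$. Thus the system is synchronizable iff $V$ is a negative instance. The complexity class is closed under complement, so this proves hardness in item~1.

For item~2, change the code after passing to $q!\pt\;?\pt\;q!\pt\;?\pt$ for $p$, and to $p!\pt\;p!\pt\;?\pt$ for $q$. Unless both pass, no message $\pt$ is received, and the argument with rounds shows that the execution is good. If both pass, both can run to the end. Call the new messages of $p$ and $q$ respectively $\mu_1,\mu_2$ and $\nu_1,\nu_2$. They form the cycle
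\[
\nu_1\xrightarrow{RS}\mu_2\xrightarrow{SR}\nu_2\xrightarrow{SR}\mu_1\xrightarrow{SR}\nu_1 .
\]
So this system is good iff $V$ is a negative instance.

For item~3, we may assume $\Ack(j)\geq3$. Use the first system with the given $j$, and let $V$ be the negative instance that performs two increments and one decrement on its way to the target state. The degree is finite, as shown above. Let $p$ simulate the three steps and send $\#$. Let $q$ send $B$ messages $\pa$ and then $\#$. Let each process receive one $\pa$. The first message of $p$ has an $SR$ edge to the first message of $q$, and every message of $q$ has an $SR$ edge back to it. Together with the $SS$ edges at $q$, this puts all messages of $q$ in one component. So the degree exceeds $B\geq\Ack(j)$. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{th:vass}, upper bounds.}
We build a machine as in (V3) that reads exactly the feasible codes. For every counter $x$ of every process, it has counters $x$, $x'$ and $x''$. The tested set consists of all the $x'$ and $x''$, which are zero between blocks. A block is handled in three steps.
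\begin{enumerate}
\item For each process, guess a middle control state. For each $x$, increment $x'$ and $x''$ together some number $g_x$ of times.
\item Read the block, running two copies of each process. The first performs the sends, from the current control state, on the counters $x$. The second performs the receives, from the middle state, on the counters $x'$. Both may take silent steps.
\item At the separator, check that each first copy is in the middle state. For each $x$, decrement $x$ and $x''$ together some number of times, and then move some number of units from $x'$ to $x$. Apply the zero test. Continue from the control states of the second copies.
\end{enumerate}
After the last block, the machine performs the deferred receive, if there is one.

Suppose the first copy of a process ends with the counter vector $\mathbf{v}$, and the second goes from $\mathbf{g}$ to $\mathbf{g}'$. Step~3 can be completed only if $\mathbf{v}\geq\mathbf{g}$, and it leaves the vector $\mathbf{v}-\mathbf{g}+\mathbf{g}'$. Adding $\mathbf{v}-\mathbf{g}$ to every vector in the run of the second copy gives a run from $\mathbf{v}$ to exactly that vector. So the process can really perform its part of the block. Conversely, every real run is simulated by guessing its middle state and $\mathbf{g}=\mathbf{v}$.

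Add a counter for the number of colored letters. Take the product with the automaton for $K_{\mathrm{bad}}$ or for $K_{\mathrm{comp}}$, and let $X$ be the set of values of this counter on acceptance. The construction is primitive recursive. By Lemma~\ref{lem:code}, the system is good iff $X$ is empty in the first case. If it is good, its degree is $\sup(X\cup\{1\})$ in the second case. All three upper bounds now follow from (V3). \qed

\subsection{One Counter or One Stack}

\noindent\emph{Proof of Theorem~\ref{th:counter}.}
The problem is in $\Sigma^0_1$ by Proposition~\ref{prop:fixed}. We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is $\Sigma^0_1$-complete~\cite{Min67}.

Let $\ell_i$ be the instruction in the $i$-th configuration of the machine. Encode the counter values $n_1,n_2$ of that configuration as $v_i=2^{n_1}3^{n_2}5^{i-1}$, so that $v_1=1$. A step multiplies the encoding by a factor $\gamma\in\{10,15,5,5/2,5/3\}$. The factor and the next instruction are determined by the current instruction and by the residue $\rho$ of the encoding modulo $6$. The factor $5/2$ occurs only when $2\mid\rho$, and $5/3$ only when $3\mid\rho$. So $6\gamma\leq 90$ and $\gamma\rho\leq75$ are integers.

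\smallskip\noindent\emph{The system.}
There are three processes, and only $q$ depends on the machine.
\begin{itemize}
\item Process $p$ sets its counter to $1$ and then repeats the following. While the counter is positive, it decrements it and performs $r!\pa$. When the counter is zero, it performs $r!\#$. It then performs $(?\pa)^*\,?\#$, and increments the counter at each $?\pa$.
\item Process $r$ is $\big((?\pa\;?\pb)^*\;?\$\;?\#\big)^*$.
\item Process $q$ stores an instruction, initially $\ell_1$. It stops at the halting instruction. Otherwise it chooses $\rho\in\{0,\ldots,5\}$, which determines $\gamma$, and performs
\[
\big((p!\pa)^{6\gamma}\,(r!\pb)^6\big)^*\;(p!\pa)^{\gamma\rho}\,(r!\pb)^{\rho}\;\,p!\#\;\,r!\$ .
\]
It then moves to the next instruction, as determined by $\rho$, and repeats.
\end{itemize}
The \emph{round} of a message is the number of the iteration of its sender's outer loop in which it is sent. Because of the end markers, $p$ and $r$ receive only messages of round $i$ in their $i$-th iterations. So no edge decreases the round. The $RS$ edges occur only at $p$, and they increase it. Hence the system is good, and each component lies within one round.

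If $q$ completes round $i$, let $x_i$ and $y_i$ be the numbers of messages $\pb$ and $\pa$ that it sends in this round. Then $\rho=x_i\bmod 6$ and $y_i=\gamma x_i$. Put $y_0=1$. In round $i$, process $p$ sends at most $y_{i-1}$ messages $\pa$, and exactly that many if it sends $\#$. So $r$ can complete iteration $i$ only if $x_i=y_{i-1}$. By induction on $i$, we obtain:
\begin{quote}
$(*)$\quad If $r$ completes its first $i-1$ iterations, then the machine has an $i$-th configuration, $q$ stores $\ell_i$ after $i-1$ rounds, and $y_{i-1}=v_i$.
\end{quote}

\noindent\emph{If the machine halts, the degree is finite.}
Let $C$ be a component with at least two nodes, in round $i$ of an arbitrary execution. Edges between messages of the same sender are $SS$ or $RR$ edges. By (F), $C$ therefore contains messages of both $p$ and $q$.

Let $\mu$ be the last message of $q$ in $C$. It has an edge to some node of $C$, and by (F) that node is a message of $p$. The edge is not an $RS$ edge, since the round does not change. So it is an $RR$ edge at $r$. Thus $r$ receives $\mu$ in its $i$-th iteration, and $(*)$ applies.

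Consequently, $p$ sends at most $v_i+1$ messages in round $i$, and $r$ receives at most $v_i+1$ messages of $q$ from that round. The messages of $q$ in $C$ are sent in round $i$, no later than $\mu$. All sends to $r$ in this part of the line of $q$ are matched, so there are at most $v_i+1$ of them. This part ends with a send to $r$, and $q$ never sends more than $90$ messages to $p$ in a row. Hence $|C|\leq 92(v_i+1)$. A halting machine has finitely many configurations, so the degree is finite.

\smallskip\noindent\emph{If the machine does not halt, the degree is infinite.}
Execute the rounds one after another. In round $i$, let $q$ choose $x_i=v_i$. Let $p$ send one $\pa$ just before each $\pb$, and send $\#$ just after $\$$. Then let $p$ and $r$ receive all messages of the round.

Every message $\pa$ of $q$ in this round has an $SS$ edge to the message $\$$. That message has an $RR$ edge to the message $\#$ of $p$, which has an $SR$ edge back to every such $\pa$. This gives a component with at least $v_{i+1}\geq5^i$ nodes.

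Finally, a computable bound on finite degrees would decide synchronizability, by one application of Proposition~\ref{prop:fixed}. So no such bound exists. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{th:two}.}
Let $p$ be the pushdown process and $q$ the finite-state one. Call a code \emph{sorted} if, in every block, the letters sent by $p$ precede those sent by $q$. With only two processes, the relative order of these two kinds of letters in a block has no effect on the lines or the matching. So Lemma~\ref{lem:code}(a) and (c) remain true when restricted to sorted codes.

A pushdown automaton can recognize the feasible sorted codes. It runs $p$ directly, since each block presents the sends of $p$ before its receives. For $q$, the block presents the receives first. The automaton guesses the middle state of $q$, runs the receives from there, and remembers the state reached. It then runs the sends from the current state of $q$, checks that they lead to the middle state, and continues from the remembered state. The deferred letter is kept in the finite control and received at the end.

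By (a), the system is good iff this context-free language is disjoint from $K_{\mathrm{bad}}$. Suppose it is good. Intersect the language with $K_{\mathrm{comp}}$, and erase all symbols except the colored letters. By (c), the system is synchronizable iff the resulting context-free language is finite. Emptiness and finiteness of context-free languages are decidable. \qed

\end{document}
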